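\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{Thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Coro}{Corollary}
\newtheorem{Pro}{Proposition}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}

\title{The Second-Order Randomized BH: False Discovery Rate Control from Pairs of Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-sample guarantees for the Benjamini--Hochberg (BH) procedure usually constrain the joint law of all null p-values. This paper shows that, up to a universal constant, the law of one randomly chosen pair is enough. Suppose the null p-values are super-uniform on average, pairwise independent or negatively dependent on average, and independent of the non-null p-values. Then BH at level $\alpha$ has false discovery rate at most $5\alpha$. Some inflation is unavoidable: under $r$-wise independence the worst-case factor is at least $2$ for every $r$, and it tends to exactly $2$ as $r\to\infty$. A positive excess $\delta$ of pair covariances costs $\delta\alpha\log\log(1/\alpha)$, with a sharp leading constant. The bounds apply to rank products and other rank aggregation tests, where hypotheses are calibrated only against one another. Using a hypercontractive inequality for random subsets, we show that these tests have false discovery rate at most $(5+o(1))\alpha$ at every fixed level as the number of hypotheses grows. This holds uniformly over monotone aggregation rules, the number of lists, and all stochastically ordered alternatives.
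\end{abstract}

\noindent\textbf{Keywords:} BH procedure, Compound p-values, False discovery rate, Pairwise independence, Rank aggregation

\section{Introduction}

The BH procedure controls the false discovery rate (FDR) when the null p-values are valid, mutually independent, and independent of the non-null p-values \citep{bh}. Positive regression dependence also suffices, while arbitrary dependence among $m$ p-values costs a factor of order $\log m$ \citep{by}. Asymptotic theory needs much less, essentially a law of large numbers for the null p-values \citep{sts}. However, a law of large numbers gives no information when there are few discoveries.

\citet{df} proposed stating the assumptions of BH for a uniformly random null index. Their randomized framework covers conformal and competition tests, and it admits compound p-values, which are valid only on average \citep{armstrong}. Unequal marginal distributions already inflate the FDR under independence, by a factor of at most $1.93$ \citep{bs}. For weakly negatively dependent nulls, \citet{df} extended a bound of order $\alpha\log(1/\alpha)$ due to \citet{crw}. Both results constrain subsets of null p-values of every size. In their discussion, \citet{df} asked for bounds that reflect marginal heterogeneity and a pre-existing dependence structure together.

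More is known for Gaussian statistics. Dimension-free bounds hold for several classes of correlation matrices \citep{sg,wei}, and for nonpositive correlations under the global null \citep{lw}. No universal multiple of $\alpha$ works for all correlation matrices \citep{lei}. For general p-values that are merely pairwise independent, we know of no published bound better than the one for arbitrary dependence.

Heterogeneity and dependence occur together when hypotheses serve as one another's reference sample. The rank product \citep{breitling} and robust rank aggregation \citep{kolde} score each gene by its positions in several ranked lists, and compare this score with that of a random rank vector. Time slides in gravitational-wave searches similarly recombine events from different detectors \citep{capano}. Here the null p-values compete for the same positions, and the alternatives determine which positions are left. Guarantees for related rank-based procedures are asymptotic \citep{zn}.

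We address these problems by drawing two random null indices instead of one. This leads to three groups of results.

\textit{FDR control from a random pair.} Two inequalities for the random pair imply $\FDR\leq5\alpha$ whenever the null and non-null p-values are independent. They hold for all pairwise independent or pairwise negatively dependent compound p-values. Positive dependence enters through a single parameter, whose worst-case effect we determine to leading order. For arbitrary non-null p-values, the same two inequalities give $\FDR\leq\alpha\{3+\log(1/\alpha)\}$.

\textit{The exact price of finite-order independence.} One might expect the worst-case inflation under $r$-wise independence to approach $1$ as $r$ grows. We prove that its limit is $2$.

\textit{Finite-sample guarantees for rank aggregation.} We bound the FDR of unmodified BH for every test that recombines entries across hypotheses. With arbitrary alternatives, the bound necessarily grows exponentially in the number of lists. With monotone rank scores and stochastically ordered alternatives, the dependence on the number of lists disappears. Control at the nominal level can still fail.

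All proofs are in the Supplementary Material.

\section{Preliminaries}

\subsection{Notation}

Write $[n]=\{1,\dots,n\}$, $h_n=\sum_{k=1}^n1/k$ with $h_0=0$, and $x_+=x\vee0$. The hypotheses $[m]$ consist of nulls $\cH_0$ and alternatives $\cH_1$, of sizes $m_0\geq1$ and $m_1$. We put $\pi_0=m_0/m$.

For $\bP\in[0,\infty)^m$ and $\alpha\in(0,1)$, let $q_k=\alpha k/m$. The BH procedure rejects $\{j:P_j\leq q_R\}$, where
\[
R=\max\bigl\{k\in\{0,\dots,m\}:|\{j:P_j\leq q_k\}|\geq k\bigr\}.
\]
It makes exactly $R$ rejections. If $V$ of them are null, then $\FDP=V/(R\vee1)$ and $\FDR=\EE[\FDP]$. These symbols always refer to BH at level $\alpha$.

\subsection{Randomized and compound p-values}

A \emph{p-variable} satisfies $\PP(P\leq t)\leq t$ for $t\in[0,1]$. Let $J$ be uniform on $\cH_0$ and independent of $\bP$. The vector $\bP$ is \emph{randomized super-uniform} if $P_J$ is a p-variable. It is \emph{compound} if $m_0\PP(P_J\leq t)\leq mt$ for $t\in[0,1]$. The nulls are \emph{weakly negatively dependent} if
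\[
\PP\Bigl(\max_{j\in A}P_j\leq t\Bigr)\leq\prod_{j\in A}\PP(P_j\leq t)
\qquad\text{for all }A\subseteq\cH_0\text{ and all }t.
\]
The following known results serve as benchmarks. Our proofs do not use them.

\begin{Pro}[Known bounds]
\label{prop:known}
(i)~For mutually independent compound p-values, $\FDR\leq1.93\alpha$. If also $\cH_0=[m]$, then $\FDR\leq\alpha+2\alpha^2$ \citep{bs}.
(ii)~For randomized super-uniform p-values with weakly negatively dependent nulls, $\FDR\leq\alpha\log(1/\alpha)+O(\alpha)$ \citep{crw,df}.
\end{Pro}

Part (ii) permits the non-null p-values to depend arbitrarily on the nulls. In that generality the logarithm is necessary even for independent nulls \citep{su}.

\section{The second-order randomized BH framework}

\subsection{Validity of a random pair}

Let $(J,J')$ be a uniformly random ordered pair of distinct nulls, independent of $\bP$.

\begin{Def}[Pair-validity]
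For $\kappa,\delta\geq0$, the vector $\bP$ is \emph{$(\kappa,\delta)$-pair-valid} if, for every $t\in\{q_1,\dots,q_m\}$,
\begin{align}
m_0\,\PP(P_J\leq t)&\leq\kappa mt,\label{eq:first}\\
m_0(m_0-1)\bigl\{\PP(P_J\leq t,\,P_{J'}\leq t)-\PP(P_J\leq t)^2\bigr\}&\leq\delta\kappa mt.\label{eq:second}
\end{align}
Condition \eqref{eq:second} is void when $m_0=1$.
\end{Def}

Randomized super-uniformity gives \eqref{eq:first} with $\kappa=\pi_0$, and compound validity gives it with $\kappa=1$. The parameter $\delta$ measures how far the number of small null p-values is overdispersed relative to a Poisson count. No condition involves three p-values, or two different thresholds.

\begin{Lemma}[Sufficient conditions for pair-validity]
\label{lem:sufficient}
Assume \eqref{eq:first}. Then \eqref{eq:second} holds whenever
\[
\sum_{i,j\in\cH_0,\ i\neq j}\Cov\bigl(\ind\{P_i\leq t\},\ind\{P_j\leq t\}\bigr)\leq\delta\kappa mt.
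\]
In particular: (i)~one may take $\delta=0$ if the nulls are pairwise independent or weakly negatively dependent; (ii)~one may take $\delta=\lambda-1$ if $P_j=f_j(Z_j)$ for $j\in\cH_0$, where the $f_j$ are measurable and $(Z_j)_{j\in\cH_0}$ is a Gaussian vector whose correlation matrix has largest eigenvalue $\lambda$.
\end{Lemma}

\subsection{Pair-validity and FDR control}

The next theorem is the main result. As in \citet{bh} and \citet{bs}, the null vector is independent of the non-null vector. Independence among the nulls is replaced by pair-validity.

\begin{Thm}[FDR control from a random pair]
\label{thm:main}
Let $\bP$ be $(\kappa,\delta)$-pair-valid with $\kappa>0$, and let $\bP_{\cH_0}$ be independent of $\bP_{\cH_1}$. Then
\[
\FDR\leq\kappa\alpha\,\bigl\{5+\delta(1+h_n)\bigr\},\qquad
n=(m_0-1)\wedge\Bigl\lceil\Bigl(\log\frac{1+\delta}{\kappa\alpha}\Bigr)_+\Bigr\rceil .
\]
In particular, pairwise independent nulls give $\FDR\leq5\pi_0\alpha$ if they are p-variables, and $\FDR\leq5\alpha$ if they are compound.
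\end{Thm}

Dependence on the alternatives can often be handled by conditioning.

\begin{Coro}[Conditional pair-validity]
\label{cor:conditional}
Let $\bP_{\cH_1}$ be measurable with respect to a $\sigma$-field $\cG$. Suppose that, given $\cG$, the vector $\bP$ is $(\kappa,\delta)$-pair-valid for a $\cG$-measurable $\kappa$ and a constant $\delta$. Then
\[
\FDR\leq\alpha\,\bigl\{5+\delta(1+h_{m_0-1})\bigr\}\,\EE[\kappa].
\]
\end{Coro}

If nothing is assumed about the alternatives, the bound depends on the number of discoveries. Define
\[
\Psi(y)=\begin{cases}1+2y^{1/3},&0<y\leq1,\\ 3+\log y,&y>1.\end{cases}
\]

\begin{Thm}[FDR control with arbitrary alternatives]
\label{thm:arbitrary}
Suppose that $P_j\geq Q_j$ for all $j\in\cH_0$, where $\bQ$ is $(\kappa,\delta)$-pair-valid and $\kappa>0$. Then, for every integer $R_*\geq1$,
\[
\EE\bigl[\FDP\,\ind\{R\geq R_*\}\bigr]\leq\kappa\alpha\,\Psi\Bigl(\frac{1+\delta}{\kappa\alpha R_*}\Bigr).
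\]
\end{Thm}

Taking $\kappa=R_*=1$ and $\delta=0$ gives $\FDR\leq\alpha\{3+\log(1/\alpha)\}$. Thus Proposition~\ref{prop:known}(ii) needs only the sets $A$ of size two, and needs those only on average. For compound p-values in the Gaussian setting of Lemma~\ref{lem:sufficient}, the bound is $\alpha\{3+\log(\lambda/\alpha)\}$.

\begin{remark}[A procedure with nominal control]
\label{rem:exact}
Report the BH list if it contains at least $R_*$ hypotheses, and report nothing otherwise. Theorem~\ref{thm:arbitrary} bounds the FDR of this procedure, so $\alpha$ can be chosen to meet any target in finite samples. The required correction factor tends to one as $\kappa\alpha R_*/(1+\delta)\to\infty$.
\end{remark}

\subsection{Sharpness and independence of finite order}

The iterated logarithm contained in $h_n$ is necessary, including its coefficient.

\begin{Thm}[Sharp cost of positive dependence]
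\label{thm:loglog}
Fix $\delta>0$. Consider all $m$, all $\cH_0$, and all $(1,\delta)$-pair-valid $\bP$ with $\bP_{\cH_0}$ independent of $\bP_{\cH_1}$. As $\alpha\to0$, the supremum of the FDR over this class is
\[
(1+o(1))\,\delta\,\alpha\log\log(1/\alpha).
\]
The same holds if every null is required to be a p-variable.
\end{Thm}

Under the global null and with $\delta=0$, there is no first-order inflation.

\begin{Thm}[Sharp bound under the global null]
\label{thm:global}
As $\alpha\to0$, the supremum of the FDR over all $m$ and all $(1,0)$-pair-valid $\bP$ with $\cH_0=[m]$ is
\[
\alpha+2\alpha^2\log(1/\alpha)+O(\alpha^2).
\]
\end{Thm}

We next ask whether larger tuples restore the classical guarantee. Random variables are \emph{$r$-wise independent} if every subfamily of size at most $r$ is independent. Let $c_r$ be the supremum of $\FDR/\alpha$ over all $m$, $\cH_0$ and $\alpha$, and over all $\bP$ whose nulls are $r$-wise independent p-variables with $\bP_{\cH_0}$ independent of $\bP_{\cH_1}$. Under mutual independence the corresponding constant is $1$.

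\begin{Thm}[The price of finite-order independence]
\label{thm:two}
For every $r\geq2$, we have $2\leq c_r\leq5$. Moreover, $c_r=2+O(r^{-1/3})$ as $r\to\infty$.
\end{Thm}

The value $2$ has a simple explanation. BH can stop at a threshold below which few nulls are expected, or at one below which many are expected. For large $r$, each possibility contributes at most about $\alpha$ to the FDR. Mutual independence forces the two contributions to share one budget. Independence of a fixed order does not, because finitely many moments do not determine the tails of the large counts.

\section{Theoretical applications to tests by mutual reference}

\subsection{Pooled permutation tests with arbitrary scores}

Let $(X_{il})$ be an $m\times d$ array. Row $i$ belongs to hypothesis $i$, and the columns are replicates, detectors or lists. Let $\varphi$ be a real score function whose small values indicate significance. Recombining entries across hypotheses gives the p-values
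\begin{equation}
\label{eq:pooled}
P_i=\frac1{m^d}\sum_{i_1,\dots,i_d=1}^m
\ind\bigl\{\varphi(X_{i_11},\dots,X_{i_dd})\leq\varphi(X_{i1},\dots,X_{id})\bigr\}.
\end{equation}
They use neither a null distribution nor a calibration set. For a general score, their dependence can have either sign.

\begin{Thm}[FDR control for pooled permutation tests]
\label{thm:pooled}
Suppose that, given the non-null rows, the law of the null rows is invariant under permuting each column separately. Then, for every measurable $\varphi$, BH applied to \eqref{eq:pooled} satisfies
\[
\FDR\leq7\,\pi_0^{1-d}\alpha .
\]
\end{Thm}

The factor $\pi_0^{1-d}$ cannot be removed. Let the null entries be independent and uniform on $(0,1)$, let all non-null entries equal $2$, and take $\varphi(x)=\ind\{\max_l x_l>1\}$. Every null p-value is then $\pi_0^d$ and every non-null p-value is $1$. For $d\geq2$ and $\pi_0<1$, the FDR is therefore $1$ at $\alpha=\pi_0^{d-1}$.

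\subsection{Rank aggregation with any number of lists}

In the preceding example the alternatives point in the wrong direction. The usual one-sided model excludes this.

\begin{Def}[Ordered rank aggregation model]
The entries $X_{il}$ are independent and have continuous distributions. The null entries of column $l$ share an unknown distribution function $F_l$, and $\PP(X_{il}\leq x)\geq F_l(x)$ for all $x$ and $i\in\cH_1$. Each entry is replaced by its rank within its column, with rank $1$ for the smallest. The p-values are then given by \eqref{eq:pooled}, for a coordinatewise non-decreasing $\varphi:[m]^d\to\mathbb{R}$.
\end{Def}

Examples of $\varphi$ are the rank product, weighted rank sums, the maximum rank, and the order-statistic score of \citet{kolde}. The distribution of a non-null entry may depend on both $i$ and $l$.

\begin{Thm}[FDR control for rank aggregation]
\label{thm:rank}
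In the ordered rank aggregation model, the following hold for every $d$ and $\varphi$.

(i)~The bound of Theorem~\ref{thm:arbitrary} holds with $\kappa=\pi_0$ and $\delta=0$.

(ii)~There is a universal sequence $\varepsilon_m\to0$ such that, for $m\geq3$ and $\alpha\geq1/m$,
\[
\FDR\leq(5+\varepsilon_m)\,\alpha\,\bigl(\pi_0^{-1}\wedge\log m\bigr)^{\log(1/\alpha)/\log m}.
\]
Consequently, $\FDR\leq(5+o(1))\alpha$ uniformly over all such models and all $\alpha\geq\exp(-\sqrt{\log m})$. If $\pi_0\geq1/2$, then $\FDR\leq(10+o(1))\alpha$ for all $\alpha\geq1/m$.
\end{Thm}

Part (ii) applies Corollary~\ref{cor:conditional} given the ranks of the alternatives. The difficulty is that the positions left to the nulls may be favourable by chance, and these effects could multiply across the $d$ lists. The following inequality controls them independently of $d$.

\begin{Lemma}[Hypercontractivity for random subsets]
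\label{lem:hyper}
Let $S_1,\dots,S_d$ be independent uniformly random $m_0$-subsets of $[m]$. Let $\mu$ and $\mu_S$ be the uniform distributions on $[m]^d$ and $S_1\times\dots\times S_d$. Suppose that $0<u\leq1$, $\nu\geq2$, and
\[
\Bigl(\frac{u\pi_0^2m}{4\nu}\Bigr)^{u}\geq\frac1{\pi_0}.
\]
Then every $f:[m]^d\to[0,\infty)$ satisfies $\{\EE[\mu_S(f)^\nu]\}^{1/\nu}\leq\{\mu(f^{1+u})\}^{1/(1+u)}$.
\end{Lemma}

A constant larger than one is needed in Theorem~\ref{thm:rank}, even in the limit.

\begin{Pro}[Failure of nominal control]
\label{prop:rank}
Fix $\alpha\in(0,1)$ and put $\beta=2(1-\alpha)$. There are ordered rank aggregation models for which
\[
\liminf_{m\to\infty}\FDR\geq\alpha e^{-\alpha}(1+\beta e^{-\beta}).
\]
At $\alpha=0.05$, the right-hand side exceeds $1.22\alpha$.
\end{Pro}

\section{Discussion}

A random pair of nulls carries enough information to bound the FDR of BH without reference to the number of tests. Marginal heterogeneity and nonpositive average covariance together cost a constant factor. Positive overdispersion adds an iterated logarithm of $1/\alpha$, and unrestricted dependence on the alternatives adds a single logarithm. For rank aggregation, hypercontractivity removes that last cost over a wide range of levels.

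Several questions are not settled here. First, we locate $c_2$ only in $[2,5]$, and we do not determine the best constant for rank aggregation. Second, the lower bound in Theorem~\ref{thm:two} takes $m$ very large relative to $r$. It would be interesting to know how fast $r$ must grow with $m$ to restore the constant $1$. Third, we do not know whether Theorem~\ref{thm:rank}(ii) has the right order when $\alpha$ is a negative power of $m$ and most hypotheses are non-null. All our lower bounds are worst-case constructions, and they do not describe the inflation to be expected in typical data.

\clearpage
\part*{Supplementary Material}
\setcounter{section}{0}
\setcounter{Lemma}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theLemma}{S\arabic{Lemma}}
\renewcommand{\theequation}{S\arabic{equation}}

Section~\ref{s:bounds} establishes the general bounds, and Section~\ref{s:sharp} treats their sharpness. Section~\ref{s:finite} concerns finite-order independence, and Section~\ref{s:rank} the tests by mutual reference. Three auxiliary lemmas are proved in Section~\ref{s:lemmas}.

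\section{Proofs for FDR Control under Pair-Validity}
\label{s:bounds}

\begin{proof}[Proof of Lemma~\ref{lem:sufficient}]
Put $I_j=\ind\{P_j\leq t\}$ and $v_j=\EE I_j$. All sums below run over nulls. By the Cauchy--Schwarz inequality,
\[
\sum_{i\neq j}v_iv_j\leq(1-m_0^{-1})\Bigl(\sum_jv_j\Bigr)^2=m_0(m_0-1)\PP(P_J\leq t)^2 .
\]
The left-hand side of \eqref{eq:second} is therefore at most $\sum_{i\neq j}\Cov(I_i,I_j)$. This proves the first claim and (i).

For (ii), standardize the $Z_j$ and let $\Sigma$ be their correlation matrix. Let $\mathbf c_k$ be the vector of $k$th coefficients of the $I_j$ in the orthonormal Hermite basis. Then
$\Var(\sum_jI_j)=\sum_{k\geq1}\mathbf c_k^\top\Sigma^{\circ k}\mathbf c_k$, where $\circ$ denotes entrywise products and powers. By the Schur product theorem, $\lambda I-\Sigma^{\circ k}=(\lambda I-\Sigma)\circ\Sigma^{\circ(k-1)}$ is positive semidefinite. Hence
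$\sum_{i\neq j}\Cov(I_i,I_j)\leq(\lambda-1)\sum_j\Var(I_j)\leq(\lambda-1)\kappa mt$.
\end{proof}

We rescale so that a threshold bounds the expected number of nulls below it. Put $a=\kappa\alpha$ and $\tau=a(R\vee1)$. Set $N(t)=0$ for $t<a$, and
\[
N(t)=\bigl|\{j\in\cH_0:P_j\leq q_{\lfloor t/a\rfloor\wedge m}\}\bigr|\qquad(t\geq a).
\]
Then $\FDP=aV/\tau$. Pair-validity gives $\EE[N(t)\{N(t)-1\}]\leq\{\EE N(t)\}^2+\delta t$. Thus, for all $t>0$,
\begin{equation}
\label{eq:moments}
\begin{gathered}
V\ind\{\tau\leq t\}\leq N(t),\qquad \EE N(t)\leq t,\qquad \Var N(t)\leq(1+\delta)t,\\
\EE\bigl[V(V-1)\ind\{\tau\leq t\}\bigr]\leq t^2+\delta t .
\end{gathered}
\end{equation}
We also use the identity
\begin{equation}
\label{eq:layer}
\frac1\tau=\frac1{\tau\vee s}+\int_0^s\frac{\ind\{\tau\leq t\}}{t^2}\rd t\qquad(s>0).
\end{equation}

The first lemma handles large thresholds. Combining monotonicity with second moments is familiar from the law of large numbers for pairwise independent variables \citep{etemadi}.

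\begin{Lemma}
\label{slem:max}
Let $Y_s=1\vee\sup_{t\geq s}N(t)/t$, and let $g(x)=(x-1)(x-3)/2+\log x$ for $x\geq1$. Then $g$ is increasing and $\EE g(Y_s)\leq(1+\delta)/s$. If $s\geq1+\delta$, then $\EE Y_s\leq1+2\{(1+\delta)/s\}^{1/3}$.
\end{Lemma}

The second lemma indexes the BH thresholds by the number of false rejections, a device also used by \citet{bs}.

\begin{Lemma}
\label{slem:rho}
For $k\in[m_0]$, let
\[
\rho(k)=\max\bigl\{i\in[m]:k+|\{j\in\cH_1:P_j\leq q_i\}|\geq i\bigr\},\qquad t_k=a\rho(k).
\]
The sequence $t_k$ is non-decreasing. If $V=k\geq1$, then $\tau=t_k$, $N(t_k)=k$, and $N(t_l)<l$ for every $l>k$.
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on $\bP_{\cH_1}$. The $t_k$ become constants, and \eqref{eq:moments} still holds. Put $s=1+\delta$ and $p_k=\PP(V=k)$, and define
\[
b_k=k(k-1)p_k\Bigl(\frac1{t_k}-\frac1s\Bigr)_+\quad(2\leq k\leq m_0),\qquad b_k=0\quad(k>m_0).
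\]
We have $V/(\tau\vee s)\leq Y_s$, $\EE Y_s\leq3$, and $p_1\leq\EE N(t_1)\leq t_1$. By \eqref{eq:layer},
\begin{equation}
\label{eq:decomp}
\EE[V/\tau]\leq3+1+\sum_{k\geq2}\frac{b_k}{k-1}.
\end{equation}

We bound the partial sums of the $b_k$ in two ways. First, \eqref{eq:moments} yields
\begin{equation}
\label{eq:total}
\sum_{k\geq2}b_k=\int_0^s\frac{\EE[V(V-1)\ind\{\tau\leq t\}]}{t^2}\rd t
\leq s+\delta\Bigl(\log\frac sa\Bigr)_+ ,
\end{equation}
because the integrand vanishes for $t<a$.

Second, set $e_k=\{k(k-1)p_k-\delta t_k\}_+$. We claim that $\sum_{k:t_k\leq t}e_k\leq t^2$ for every $t$. If this sum is nonzero, let $t_*$ be the largest $t_k\leq t$ with $e_k>0$. Keeping only one of the subtracted terms gives
\[
\sum_{k:t_k\leq t}e_k\leq\EE\bigl[V(V-1)\ind\{\tau\leq t_*\}\bigr]-\delta t_*\leq t_*^2\leq t^2 .
\]
Since $b_k\leq\delta+e_k(t_k^{-1}-s^{-1})_+$, it follows that
\begin{equation}
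\label{eq:excess}
\sum_{k\geq2}(b_k-\delta)_+\leq\int_0^s t^{-2}\sum_{k:t_k\leq t}e_k\rd t\leq s .
\end{equation}

Let $B_j=b_2+\dots+b_{j+1}$. At most $m_0-1$ of these terms are nonzero. Hence \eqref{eq:total} and \eqref{eq:excess} give $B_j\leq s+\delta(j\wedge n)$. Summation by parts now shows that
\[
\sum_{k\geq2}\frac{b_k}{k-1}=\sum_{j\geq1}\frac{B_j}{j(j+1)}
\leq s+\delta\sum_{j\geq1}\frac{j\wedge n}{j(j+1)}=1+\delta+\delta h_n .
\]
Substitute this into \eqref{eq:decomp}, multiply by $a$, and average over $\bP_{\cH_1}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conditional}]
Given $\cG$, the non-null p-values are constant. On $\{\kappa>0\}$, apply Theorem~\ref{thm:main} and use $n\leq m_0-1$. On $\{\kappa=0\}$, almost surely no null is rejected. Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arbitrary}]
Define $N$ from $\bQ$, and define $V$ and $\tau$ from $\bP$. Then \eqref{eq:moments} remains valid. Let $s=1+\delta$. If $aR_*\geq s$, then $V/\tau\leq Y_{aR_*}$ on $\{R\geq R_*\}$, and Lemma~\ref{slem:max} gives the result. Otherwise, \eqref{eq:layer} gives
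\[
\EE\Bigl[\frac V\tau\ind\{R\geq R_*\}\Bigr]\leq\EE Y_s+\int_{aR_*}^s\frac{\EE N(t)}{t^2}\rd t
\leq3+\log\frac{s}{aR_*}.\qedhere
\]
\end{proof}

\section{Proofs for the Sharp Worst-Case Bounds}
\label{s:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:loglog}]
The upper bound follows from Theorem~\ref{thm:main}. For the lower bound, fix an integer $b\geq2$. Let $k_0=1+\lceil\delta\rceil$ and $K=\lfloor\log(1/\alpha)/\log b\rfloor$, with $\alpha$ small enough that $K\geq k_0$. Take $m_1=b^K-K$ and any $m_0\geq K$. For $k_0\leq k\leq K$, set
\[
u_k=\frac{\alpha b^k}{m},\qquad p_k=\Bigl(1-\frac1b\Bigr)\frac{\delta m_0u_k}{k(k-1)} .
\]
Place deterministic non-null p-values at the points $u_k$, so that exactly $b^k-k$ of them are at most $u_k$.

Draw at most one index $k$, choosing $k$ with probability $p_k$. If $k$ is drawn, give $k$ uniformly chosen nulls the p-value $u_k$. All other nulls receive the p-value $1$. Since $\delta\leq k_0-1$, summing geometric series gives
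\[
\sum_{i\leq k}ip_i\leq m_0u_k,\qquad\sum_{i\leq k}i(i-1)p_i\leq\delta m_0u_k .
\]
The first inequality implies $\sum_kp_k\leq m_0u_K\leq1$, so the draw is well defined. It also shows that every null is a p-variable. The second inequality gives \eqref{eq:second} with $\kappa=1$.

If $k$ is drawn, exactly $b^k$ p-values are at most $u_k$. For $l>k$, only $b^l-l+k<b^l$ are at most $u_l$. Hence $R=b^k$ and $V=k$, and
\[
\FDR=\sum_{k=k_0}^K\frac{kp_k}{b^k}=\pi_0\alpha\delta\Bigl(1-\frac1b\Bigr)\sum_{k=k_0}^K\frac1{k-1}.
\]
Let $m_0\to\infty$, then $\alpha\to0$, and finally $b\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Let $\alpha\leq1/2$ and $K=\lfloor1/\alpha\rfloor$. Here $V=R$, and $\FDR=\sum_{k\geq1}p_k$ with $p_k=\PP(V=k)$. By \eqref{eq:moments}, $p_1\leq\alpha$ and $\sum_{i\leq k}i(i-1)p_i\leq\alpha^2k^2$. The weights $1/\{k(k-1)\}$ decrease, so summation by parts gives
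\[
\sum_{k=2}^Kp_k\leq\alpha^2\Bigl\{2+\sum_{k=3}^K\frac{2k-1}{k(k-1)}\Bigr\}\leq2\alpha^2h_K .
\]
If $V>K$, then $\tau>1$ and $Y_1\geq1/\alpha$. By Lemma~\ref{slem:max} and Markov's inequality, this has probability at most $1/g(1/\alpha)=O(\alpha^2)$. The upper bound follows.

For the lower bound, take $m\geq K$ and use the following mutually exclusive outcomes:
\begin{enumerate}
\item with probability $\alpha$, one p-value equals $q_1$;
\item for each $2\leq k\leq K$, with probability $2\alpha^2/k$, exactly $k$ p-values equal $q_k$;
\item for each $2\leq k\leq K$, with probability $\alpha-2\alpha^2$, one p-value equals $q_k$.
\end{enumerate}
The indices are chosen uniformly, and all unspecified p-values equal $1$. The listed probabilities sum to at most $K\alpha\leq1$. For $k\leq K$, the count $N=N(\alpha k)$ satisfies
\[
\EE N=\alpha k,\qquad\EE[N(N-1)]=\alpha^2k(k-1)\leq(1-m^{-1})(\EE N)^2 .
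\]
The count is unchanged for $k>K$, so $\bP$ is $(1,0)$-pair-valid. Rejections occur exactly in outcomes of the first two types. Therefore $\FDR=\alpha+2\alpha^2(h_K-1)$.
\end{proof}

\section{Proof for Independence of Finite Order}
\label{s:finite}

The bound $c_r\leq5$ follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:sufficient}. The rest of Theorem~\ref{thm:two} uses two standard tools of limited independence: truncated inclusion--exclusion \citep{even} and moment matching \citep{bgp}.

\subsection{The Upper Bound}

\begin{Lemma}
\label{slem:tv}
Let $\xi=(\xi_i)$ be a finite family of $k$-wise independent variables with values in $[0,\infty]$, such that $\sum_i\PP(\xi_i<\infty)\leq M$. Let $\xi^\circ$ have independent coordinates with the same marginals. Then $|\PP(\xi\in E)-\PP(\xi^\circ\in E)|\leq2(3M)^k/k!$ for every measurable $E$.
\end{Lemma}

\begin{proof}[Proof that $c_r\leq2+O(r^{-1/3})$]
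Use the notation of Section~\ref{s:bounds} with $\kappa=1$ and $\delta=0$, and condition on $\bP_{\cH_1}$. Fix an integer $M\geq1$. Let $K$ be the largest $k\leq M^2\wedge m_0$ with $t_k\leq M$, or $K=0$ if there is none.

If $V>K$, then $\tau>M$ or $V>M^2$. By Lemma~\ref{slem:max},
\[
\EE\bigl[(V/\tau)\ind\{\tau>M\}\bigr]\leq1+2M^{-1/3}.
\]
By \eqref{eq:moments} and \eqref{eq:layer} with $s=M$,
\[
\EE\Bigl[\frac V\tau\ind\{\tau\leq M,\,V>M^2\}\Bigr]
\leq\frac1{M^2}\EE\Bigl[\frac{V(V-1)}\tau\ind\{\tau\leq M\}\Bigr]\leq\frac2M .
\]

It remains to treat $1\leq V\leq K$. Write $T_j=mP_j$, and for $j\in\cH_0$ define
\[
K_j=\max\bigl\{l\in[K]:1+|\{i\in\cH_0\setminus\{j\}:T_i\leq t_l\}|\geq l\bigr\}.
\]
By Lemma~\ref{slem:rho}, the conditions $V=k\leq K$ and $T_j\leq t_k$ imply $K_j=k$.

Put $\xi_i=T_i$ if $T_i\leq M$, and $\xi_i=\infty$ otherwise. The variable $K_j$ is a function of the $\xi_i$ with $i\in\cH_0\setminus\{j\}$. Given $T_j\leq t_k$, these are $(r-1)$-wise independent with unchanged marginals. Let $K_j^\circ$ be the version of $K_j$ computed from independent coordinates, and let $\eta=2(3M)^{r-1}/(r-1)!$. Since $\PP(T_j\leq t_k)\leq t_k/m$, Lemma~\ref{slem:tv} gives
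\begin{align*}
\EE\Bigl[\frac V\tau\ind\{V\leq K\}\Bigr]
&\leq\sum_{j\in\cH_0}\sum_{k=1}^K\frac{\PP(T_j\leq t_k,\,K_j=k)}{t_k}\\
&\leq\frac1m\sum_{j\in\cH_0}\sum_{k=1}^K\{\PP(K_j^\circ=k)+\eta\}\leq1+M^2\eta .
\end{align*}
Thus $c_r\leq2+2M^{-1/3}+2/M+M^2\eta$. Take $M=\lfloor r/10\rfloor$. Then $\eta\leq2\{3eM/(r-1)\}^{r-1}$ decays exponentially in $r$, which proves the claim.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof that $c_r\geq2$]
Fix $r$, and let $\varepsilon<1$ be the reciprocal of an integer. Write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail.

\textbf{A count with matching moments and a heavier tail.}
Put $\gamma=\phi(r+1)/2$. For integers $w\geq1$ and $z>r$, let $\theta=\gamma z^{-r}$. Let $U_i$ be the uniform distribution on the integers in $[w^2+iw,\,w^2+(i+1)w)$. Suppose that a distribution $Q$ gives mass at least $\gamma/w$ to every integer in $[w^2,\,w^2+(r+1)w)$. Define
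\begin{equation}
\label{eq:perturb}
Q'=Q+\theta\Bigl\{U_z-\sum_{i=0}^r\lambda_iU_i\Bigr\},\qquad
\lambda_i=\prod_{0\leq j\leq r,\ j\neq i}\frac{z-j}{i-j}.
\end{equation}
Since $|\lambda_i|\leq z^r$, the measure $Q'$ is nonnegative. If $f$ is a polynomial of degree at most $r$, so is $i\mapsto U_i(f)$. Lagrange interpolation then gives $Q'(f)=Q(f)$. Hence $Q'$ is a probability distribution with the same first $r$ moments as $Q$, and it gives mass at least $\theta$ to $[w^2+zw,\infty)$.

\textbf{Choice of scales.}
Let $L=\lceil\theta^{-1}\log(1/\varepsilon)\rceil$, and choose $z$ so large that $2L\bar\Phi(z)\leq\varepsilon$. This is possible because $L$ grows polynomially in $z$. Put $s_{-1}=0$, $s_0=\varepsilon$ and $k_0=1$. For $l=1,\dots,L$ in turn, choose an integer $w_l\geq s_{l-1}$ and set
\[
s_l=s_{l-1}+w_l^2,\qquad k_l=w_l^2+zw_l\geq s_l .
\]
By the local and central limit theorems, we can take $w_l$ so large that:
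\begin{enumerate}
\item the $\mathrm{Poisson}(w_l^2)$ mass function exceeds $\gamma/w_l$ on the integers of $[w_l^2,\,w_l^2+(r+1)w_l)$;
\item $\PP\{1+\mathrm{Poisson}(s_l-s_0)\geq k_l\}\leq2\bar\Phi(z)$.
\end{enumerate}
All these quantities now stay fixed as $m_0\to\infty$.

\textbf{The null p-values.}
At stage $l=0,\dots,L$, suppose that $n_l$ nulls are still unassigned. Draw a count $\Delta_l$, and give that many uniformly chosen unassigned nulls the p-value $s_l/m_0$. Nulls left at the end receive the p-value $1$. The default law of $\Delta_l$ is
\[
\mathrm{Binomial}(n_l,\beta_l),\qquad\beta_l=\frac{s_l-s_{l-1}}{m_0-s_{l-1}} .
\]
If $l\geq1$, $\Delta_0=0$ and $n_l\geq m_0-\sqrt{m_0}$, we use instead its perturbation \eqref{eq:perturb} with $w=w_l$. This is well defined for large $m_0$, because these binomial laws converge to $\mathrm{Poisson}(w_l^2)$ uniformly over such $n_l$.

Given the past, any specified $j\leq r$ unassigned nulls are all selected with probability
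\[
\frac{\EE[\Delta_l(\Delta_l-1)\cdots(\Delta_l-j+1)\mid\text{past}]}{n_l(n_l-1)\cdots(n_l-j+1)}=\beta_l^j .
\]
So any $r$ nulls evolve exactly as under independent selection. The nulls are therefore $r$-wise independent. They are p-variables, since $\PP(P_j\leq s_l/m_0)=s_l/m_0$.

\textbf{The non-null p-values and the FDR.}
Choose a large multiple $D$ of $1/\varepsilon$, so that the integers $Ds_l-k_l$ are nonnegative and increasing in $l$. Place deterministic non-null p-values at the points $s_l/m_0$, with exactly $Ds_l-k_l$ of them at most $s_l/m_0$. Thus $m_1=Ds_L-k_L$. Take $\alpha=m/(Dm_0)$, so that $s_l/m_0=q_{Ds_l}$ and $D\alpha\to1$.

Let $N_l=\Delta_0+\dots+\Delta_l$. BH rejects the p-values up to $s_l/m_0$, where $l$ is the largest index with $N_l\geq k_l$, if one exists. In that case
\[
\FDP=\frac{N_l}{N_l+Ds_l-k_l}\geq\frac{k_l}{Ds_l}.
\]
We consider two disjoint events.

The first is that $\Delta_0=1$ and $N_l<k_l$ for all $l\geq1$. By the choice of scales and a union bound, its probability is at least $\varepsilon e^{-\varepsilon}(1-\varepsilon)-o(1)$. On this event, $\FDP\geq1/(D\varepsilon)$.

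The second is that $\Delta_0=0$ and $\Delta_l\geq k_l$ for some $l\geq1$. Markov's inequality gives $\PP(N_L>\sqrt{m_0})\leq s_L/\sqrt{m_0}\to0$. The second event therefore has probability at least
\[
e^{-\varepsilon}\{1-(1-\theta)^L\}-o(1)\geq e^{-\varepsilon}(1-\varepsilon)-o(1).
\]
On this event, $\FDP\geq1/D$.

Adding the two contributions gives $c_r\geq2e^{-\varepsilon}(1-\varepsilon)$. Now let $\varepsilon\to0$.
\end{proof}

\section{Proofs for Tests by Mutual Reference}
\label{s:rank}

\begin{proof}[Proof of Theorem~\ref{thm:pooled}]
Apply an independent uniform permutation to the null entries of each column. By assumption, this does not change the law of the data. Let $\cG$ be generated by the array before permutation. The non-null p-values are $\cG$-measurable.

At most $tm^d$ of the $m^d$ recombined rows have a p-value at most $t$. Given $\cG$, each null row is uniform over the $m_0^d$ recombinations of null entries. Hence \eqref{eq:first} holds conditionally with $\kappa=\pi_0^{1-d}$. If $m_0=1$, we may take $\delta=0$.

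Suppose $m_0\geq2$, and index the null recombinations by $[m_0]^d$. The transition operator from one null row to a different one is $A^{\otimes d}$, where $A(x,y)=\ind\{x\neq y\}/(m_0-1)$. The symmetric matrix $A$ has eigenvalue $1$ on constants and $-1/(m_0-1)$ on their orthogonal complement. On mean-zero functions, every eigenvalue of $A^{\otimes d}$ is therefore at most $(m_0-1)^{-2}$.

Apply this to the centered indicator that the p-value is at most $t$. The left-hand side of \eqref{eq:second} is conditionally at most $m_0\PP(P_J\leq t\mid\cG)/(m_0-1)$. So we may take $\delta=1/(m_0-1)$. Since $(1+h_{m_0-1})/(m_0-1)\leq2$, Corollary~\ref{cor:conditional} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hyper}]
Put $p=1+u$ and $B=um_0/(4\nu)$. The assumption reads $(\pi_0B)^u\geq1/\pi_0$, and in particular $B\geq1$. Norms of $f$ are taken under $\mu$, and norms of $\mu_S(f)$ under the law of $S$.

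\textbf{One list.}
Let $d=1$ and normalize $\mu(f)=1$. Since $\mu_S(f)\leq1/\pi_0$, we may assume that $\|f\|_p\leq1/\pi_0$. Set
\[
w=\mu((f-B)_+),\qquad v=\Var_\mu(f\wedge B),\qquad c=1+(\pi_0^{-1}-1)w,
\]
and let $\xi=\mu_S(f\wedge B)-\mu(f\wedge B)$. Then $v\leq B$ and $\mu_S(f)\leq c+\xi\leq ce^{\xi/c}$.

By \citet[Theorem~4]{hoeffding}, the expectation of a convex function of a sample sum is no larger without replacement than with replacement. We combine this with $e^x\leq1+x+x^2$ for $x\leq1$, which applies because $\nu B/m_0\leq1/4$. The result is
\[
\EE e^{\nu\xi/c}\leq\exp\{\nu^2v/(m_0c^2)\}.
\]
Using $e^x\leq1+2x$ on $[0,1]$ and $c\geq1$, we obtain
\begin{equation}
\label{eq:one}
\|\mu_S(f)\|_\nu\leq c\exp\Bigl(\frac{\nu v}{m_0c^2}\Bigr)\leq1+(\pi_0^{-1}-1)w+\frac{uv}{2B}.
\end{equation}

Let $\chi(x)=(x^p-1)/p-(x-1)$. Then $\chi(1)=\chi'(1)=0$. Also $\chi''\geq uB^{u-1}$ on $(0,B]$, and $\chi'\geq B^u-1$ on $[B,\infty)$. Together with $(\pi_0B)^u\geq1/\pi_0$, these facts give
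\[
\pi_0^u\chi(x)\geq\frac{u}{2B}\{(x\wedge B)-1\}^2+(\pi_0^{-1}-1)(x-B)_+\qquad(x\geq0).
\]
Since $v\leq\mu(\{(f\wedge B)-1\}^2)$, inequality \eqref{eq:one} implies
\[
\|\mu_S(f)\|_\nu\leq1+\pi_0^u\,\frac{\|f\|_p^p-1}{p}
\leq1+(\pi_0\|f\|_p)^u(\|f\|_p-1)\leq\|f\|_p .
\]

\textbf{Several lists.}
We use the usual tensorization argument for hypercontractivity \citep[Chapter~10]{odonnell}. Let $S'=(S_2,\dots,S_d)$ and $F(x,S')=\mu_{S'}(f(x,\cdot))$. Apply the one-list inequality, then Minkowski's inequality (valid since $\nu\geq p$), then induction on $d$:
\[
\|\mu_S(f)\|_\nu\leq\bigl\|\|F\|_{L^p(x)}\bigr\|_{L^\nu(S')}
\leq\bigl\|\|F\|_{L^\nu(S')}\bigr\|_{L^p(x)}\leq\|f\|_p .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Let $A_t\subseteq[m]^d$ be the set of rank vectors whose p-value is at most $t$. It is a decreasing set, and $\mu(A_t)\leq t$.

We first record a special case of the negative association of random permutations \citep{jp}. Let $x$ and $x'$ be two different rows of an array whose columns are independent uniform permutations of fixed sets of ranks. Then
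\begin{equation}
\label{eq:neg}
\Cov(\ind\{x\in A_t\},\ind\{x'\in A_t\})\leq0 .
\end{equation}
Indeed, given $x$, the coordinates of $x'$ are independent, and $x_l'$ decreases stochastically as $x_l$ increases. So $\PP(x'\in A_t\mid x)$ is non-decreasing in $x$, whereas $\ind\{x\in A_t\}$ is non-increasing. Oppositely monotone functions of independent coordinates have nonpositive covariance, by Harris' inequality.

(i) By quantile coupling, construct independent $X^0_{il}\sim F_l$ with $X_{il}\leq X^0_{il}$, and with equality for nulls. Every null has a weakly smaller rank in each column of $X^0$ than in $X$. Let $\bQ$ be the p-values computed from $X^0$. Then $P_j\geq Q_j$ for every null $j$. Each $Q_j$ is a p-variable, so \eqref{eq:neg} shows that $\bQ$ is $(\pi_0,0)$-pair-valid. Theorem~\ref{thm:arbitrary} applies.

(ii) Let $\cG$ be generated by the non-null ranks, and let $S_l$ be the set of null ranks in column $l$. Given $\cG$, the null ranks are independent uniform permutations of the sets $S_l$. By \eqref{eq:neg}, $\bP$ is conditionally $(\kappa,0)$-pair-valid with
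\[
\kappa=\pi_0\max_{k\in[m]}\frac{\mu_S(A_{q_k})}{q_k}.
\]
Corollary~\ref{cor:conditional} gives $\FDR\leq5\alpha\,\EE\kappa$.

Let $S_l^0$ be the set of null ranks in column $l$ of $X^0$. These sets are independent uniform $m_0$-subsets of $[m]$. The uniform distribution on $S_l$ is stochastically larger than that on $S_l^0$, so $\mu_S(A_t)\leq\mu_{S^0}(A_t)$. If $u$ and $\nu$ satisfy the conditions of Lemma~\ref{lem:hyper}, then $\|\mu_{S^0}(A_t)\|_\nu\leq t^{1/(1+u)}\leq t^{1-u}$. Bounding the maximum of $m$ terms by their $\ell^\nu$ norm yields
\begin{equation}
\label{eq:kappa}
\EE\kappa\leq\pi_0\,m^{1/\nu}(m/\alpha)^u .
\end{equation}

Write $\ell=\log m$ and $b=\log(1/\pi_0)$. By part (i), it suffices to consider large $m$. If $\pi_0<1/\ell$, part (i) and $\alpha\geq1/m$ give
\[
\FDR\leq\pi_0\alpha(3+b+\ell)\leq\alpha\,\frac{3+\log\ell+\ell}{\ell}\leq5\alpha .
\]
If $\pi_0\geq1/\ell$, choose
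\[
\nu=\ell^2,\qquad u=\frac{b+1/\ell}{\ell-7\log\ell}.
\]
Then $\ell^{-2}\leq u\leq1$ and $u\pi_0^2m/(4\nu)\geq m/(4\ell^6)\geq m\ell^{-7}$. Since $(m\ell^{-7})^u=e^{b+1/\ell}\geq1/\pi_0$, Lemma~\ref{lem:hyper} applies. Using $b\leq\log\ell$ and $\log(1/\alpha)\leq\ell$ in \eqref{eq:kappa}, we find
\[
\log\EE\kappa\leq-b+\frac1\ell+u\Bigl(\ell+\log\frac1\alpha\Bigr)
=\frac{b\log(1/\alpha)}{\ell}+O\Bigl(\frac{(\log\ell)^2}{\ell}\Bigr),
\]
with a universal implied constant. This proves the displayed bound. The two consequences follow from $\ell^{1/\sqrt\ell}\to1$ and $\log(1/\alpha)/\ell\leq1$, respectively.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Let $c=\lfloor\sqrt{2\alpha m}\rfloor$ and $d=c+3$. Say that a row \emph{wins} one of the first $c$ lists if it has rank $1$ there. Set $\varphi=0$ for a row with at least two wins. Among the other rows, set $\varphi=1$ if the row has one win, or if its last three ranks are all at most $m^{3/5}$. Set $\varphi=2$ otherwise.

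This score is non-decreasing. Its three p-values are $u_0$, $u_1$ and $1$, where
\[
u_0\leq\binom c2m^{-2}\leq\frac\alpha m,\qquad mu_1=c+O(1).
\]
Put $R_1=\lceil mu_1/\alpha\rceil$ and $m_1=R_1-c+1$, so that $m_1\sim c(1-\alpha)/\alpha$. Let all entries be uniform on $(0,1)$, except that the non-null entries of the last three lists are uniform on $(-1,0)$. For large $m$, every alternative has a p-value at most $u_1$. With probability tending to one, no null has its last three ranks all at most $m^{3/5}$, and no alternative wins twice.

The $c$ winners are independent and uniform on $[m]$. Let $W$ be the number of lists won by alternatives, and let $C$ be the number of pairs of lists won by the same null. The binomial variable $W$ converges in law to $\mathrm{Poisson}(\beta)$. Given any fixed value of $W$, the classical birthday limit shows that $C$ converges in law to $\mathrm{Poisson}(\alpha)$.

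When $C\leq1$, and outside the negligible events above, exactly $R_1+1-W-C$ p-values are at most $u_1$. If $C=0$ and $W\leq1$, all of them are rejected, and $\FDP=(c-W)/(R_1+1-W)\to\alpha$. If $C=1$ and $W\geq1$, only the null with two wins is rejected, and $\FDP=1$. Therefore
\[
\liminf_{m\to\infty}\FDR\geq\alpha e^{-\alpha}e^{-\beta}(1+\beta)+\alpha e^{-\alpha}(1-e^{-\beta})
=\alpha e^{-\alpha}(1+\beta e^{-\beta}).\qedhere
\]
\end{proof}

\section{Proofs for the Auxiliary Lemmas}
\label{s:lemmas}

\begin{proof}[Proof of Lemma~\ref{slem:max}]
We have $g(1)=0$ and $g'(x)=(x-1)^2/x$, so $g$ is increasing and convex on $[1,\infty)$. Suppose that $N(t_0)=xt_0$ for some $t_0\geq s$ and $x>1$. Since $N$ is non-decreasing,
\[
\int_s^\infty\frac{(N(t)-t)_+^2}{t^3}\rd t\geq\int_{t_0}^{xt_0}\frac{(xt_0-t)^2}{t^3}\rd t=g(x).
\]
The left-hand side is thus at least $g(Y_s)$. Because $\EE N(t)\leq t$, we have $\EE(N(t)-t)_+^2\leq\Var N(t)\leq(1+\delta)t$. Integrating gives $\EE g(Y_s)\leq(1+\delta)/s$.

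If $s\geq1+\delta$, Jensen's inequality gives $g(\EE Y_s)\leq(1+\delta)/s\leq1<\log3=g(3)$. Hence $\EE Y_s\leq3$. The ratio
\[
\frac{g(x)}{(x-1)^3}=\int_0^1\frac{v^2}{1+v(x-1)}\rd v
\]
decreases in $x$, so $g(x)\geq(x-1)^3/8$ on $[1,3]$. Taking $x=\EE Y_s$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{slem:rho}]
Monotonicity of $\rho$ is clear. Let $n_0(i)$ and $n_1(i)$ count the null and non-null p-values that are at most $q_i$. Suppose $V=k\geq1$. Then $R=k+n_1(R)$. For $i>R$,
\[
k+n_1(i)\leq n_0(i)+n_1(i)<i .
\]
Hence $R=\rho(k)$, which gives $\tau=t_k$ and $N(t_k)=k$. If $N(t_l)\geq l$, then $n_0(\rho(l))+n_1(\rho(l))\geq\rho(l)$. This implies $R\geq\rho(l)$ and hence $V\geq l$, so $l\leq k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{slem:tv}]
Let $f=\ind_E$ and $A=\{i:\xi_i<\infty\}$. Write $\xi^S$ for the vector obtained by setting all coordinates outside $S$ to $\infty$. M\"obius inversion gives
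\[
f(\xi)=\sum_{S\subseteq A}f_S,\qquad
f_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}f(\xi^{S'}),\qquad|f_S|\leq2^{|S|}.
\]
Let $\tilde f=\sum_{|S|<k}\ind\{S\subseteq A\}f_S$. Each term depends on fewer than $k$ coordinates, so $\tilde f$ has the same expectation under $\xi$ and $\xi^\circ$.

If $|A|<k$, then $f=\tilde f$. Otherwise, $\binom{|A|}{l}\leq\binom{|A|}{k}\binom kl$ for $l\leq k$, and
\[
|f-\tilde f|\leq1+\sum_{l<k}2^l\binom{|A|}{l}\leq3^k\binom{|A|}{k}.
\]
Under either law, $\EE\binom{|A|}{k}\leq M^k/k!$. The triangle inequality completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Armstrong(2022)]{armstrong}
Armstrong, T.~B. (2022). False discovery rate adjustments for average significance level controlling tests. arXiv:2209.13686.

\bibitem[Barber and Samworth(2025)]{bs}
Barber, R.~F. and Samworth, R.~J. (2025). False discovery rate control with compound p-values. arXiv:2507.21465.

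\bibitem[Benjamini et~al.(2012)]{bgp}
Benjamini, I., Gurel-Gurevich, O. and Peled, R. (2012). On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.

\bibitem[Benjamini and Hochberg(1995)]{bh}
Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 289--300.

\bibitem[Benjamini and Yekutieli(2001)]{by}
Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.

\bibitem[Breitling et~al.(2004)]{breitling}
Breitling, R., Armengaud, P., Amtmann, A. and Herzyk, P. (2004). Rank products: a simple, yet powerful, new method to detect differentially regulated genes in replicated microarray experiments. \emph{FEBS Lett.} 573, 83--92.

\bibitem[Capano et~al.(2017)]{capano}
Capano, C., Dent, T., Hanna, C., Hendry, M., Hu, Y.-M., Messenger, C. and Veitch, J. (2017). Systematic errors in estimation of gravitational-wave candidate significance. \emph{Phys. Rev. D} 96, 082002.

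\bibitem[Chi et~al.(2025)]{crw}
Chi, Z., Ramdas, A. and Wang, R. (2025). Multiple testing under negative dependence. \emph{Bernoulli} 31, 1230--1255.

\bibitem[Deng and Fu(2026)]{df}
Deng, M. and Fu, Y. (2026). The randomized BH: a generalized framework encompassing conformal and competition tests. arXiv:2607.07245.

\bibitem[Etemadi(1981)]{etemadi}
Etemadi, N. (1981). An elementary proof of the strong law of large numbers. \emph{Z. Wahrsch. Verw. Gebiete} 55, 119--122.

\bibitem[Even et~al.(1998)]{even}
Even, G., Goldreich, O., Luby, M., Nisan, N. and Veli\v{c}kovi\'c, B. (1998). Efficient approximation of product distributions. \emph{Random Structures Algorithms} 13, 1--16.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem[Joag-Dev and Proschan(1983)]{jp}
Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \emph{Ann. Statist.} 11, 286--295.

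\bibitem[Kolde et~al.(2012)]{kolde}
Kolde, R., Laur, S., Adler, P. and Vilo, J. (2012). Robust rank aggregation for gene list integration and meta-analysis. \emph{Bioinformatics} 28, 573--580.

\bibitem[Lei(2026)]{lei}
Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini--Hochberg procedure's FDR? arXiv:2607.14812.

\bibitem[Lyu and Wang(2026)]{lw}
Lyu, C. and Wang, R. (2026). On the false discovery rate of one-sided p-values under Gaussian dependence. arXiv:2611.19589.

\bibitem[O'Donnell(2014)]{odonnell}
O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

\bibitem[Shang and Guo(2026)]{sg}
Shang, Z. and Guo, W. (2026). A dimension-free bound on the FDR of the Benjamini--Hochberg procedure under slowly decaying Gaussian correlations. arXiv:2611.32898.

\bibitem[Storey et~al.(2004)]{sts}
Storey, J.~D., Taylor, J.~E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. R. Stat. Soc. B} 66, 187--205.

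\bibitem[Su(2018)]{su}
Su, W.~J. (2018). The FDR-linking theorem. arXiv:1812.08965.

\bibitem[Wei(2026)]{wei}
Wei, Z. (2026). Uniform FDR consistency of the Benjamini--Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

\bibitem[Zhao and Nguyen(2020)]{zn}
Zhao, S.~D. and Nguyen, Y.~T. (2020). Nonparametric false discovery rate control for identifying simultaneous signals. \emph{Electron. J. Stat.} 14, 110--142.

\end{thebibliography}

\end{document}
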